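# A polynomial algorithm, independent of κ, for totally nonnegative and planar sign-nonsingular $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iteration bounds of interior point algorithms for $P_*(\kappa)$ linear complementarity problems grow with $\kappa$, which can be exponential in the input length. We give a deterministic algorithm that is polynomial in the input length alone for three classes of $P_*(\kappa)$ matrices:

- totally nonnegative matrices;
- matrices $\left(\begin{smallmatrix}0&A\\-B&0\end{smallmatrix}\right)$ with $A$ and $B$ totally nonnegative;
- matrices $M$ with nonnegative diagonal such that $I+M$ is sign-nonsingular and has a planar bipartite graph.

The three results follow from one theorem. A square system of equations, each a sum of continuous strictly monotone piecewise linear functions of single variables, can be solved exactly in polynomial time if its sign pattern is sign-nonsingular and planar. The same theorem gives polynomial algorithms for mean payoff games and parity games on planar graphs, and for stopping simple stochastic games with two sinks on planar graphs.

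**MSC:** 90C33; 90C60; 15B48; 15B35; 91A43

**Keywords:** $P_*(\kappa)$ linear complementarity problem; Totally nonnegative matrix; Sign-nonsingular matrix; Planar game; Polynomial complexity

## 1 Introduction

Given $M\in\mathbb{Q}^{n\times n}$ and $q\in\mathbb{Q}^n$, the linear complementarity problem (LCP) asks for vectors $x$ and $s$ with

$$s=Mx+q,\qquad x^Ts=0,\qquad x,s\ge 0. \tag{1}$$

LCPs with $P_*(\kappa)$ matrices include linear and convex quadratic programming [1, 2]. Simple stochastic games and discounted games also reduce to complementarity problems with the P-property [3, 4]. The union of the classes $P_*(\kappa)$ is the class of sufficient matrices [5], and it is open whether LCPs with sufficient matrices are solvable in polynomial time.

Kojima et al. [1] gave an interior point algorithm whose iteration bound is linear in $\kappa$. Many variants followed, including the Mehrotra-type algorithm of Zhou, Zhang and Huang [6]. De Klerk and E.-Nagy [7] showed that the least admissible $\kappa$, called the handicap, can be exponential in the input length. Recently, E.-Nagy and Végh [8] replaced the handicap by its optimal value under rescaling, and Ma, Végh and Vladu [9] reduced the dependence to $\sqrt{1+\kappa}$. These bounds are still exponential in the worst case.

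Polynomial algorithms that do not depend on $\kappa$ are known for special classes. Examples are P-matrices with a given $n$-step vector [10], tridiagonal and Hessenberg P-matrices [11], and sign-solvable LCPs, in which the signs of the data determine the signs of the solution [12]. Choudhury [13] characterized total positivity by means of LCPs. We know of no earlier polynomial algorithm for LCPs with general nonsymmetric totally positive matrices.

The analysis in [6] differs from that for linear programming because the two search directions are not orthogonal. The first test matrix of [6], $\left(\begin{smallmatrix}0&1\\-2&0\end{smallmatrix}\right)$, is the smallest example. It has the form

$$\begin{pmatrix}0&A\\-B&0\end{pmatrix},$$

which describes a linear program when $B=A^T$. In this example a row scaling restores orthogonality. For larger totally positive blocks the matrix remains sufficient, but its handicap can be exponential under every diagonal scaling (Proposition 12). This leads us to ask whether sign information can replace orthogonality in a polynomial algorithm.

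In this paper we show that it can when the sign structure is planar. The main result, Theorem 8, solves separable piecewise linear systems with a planar sign-nonsingular pattern in deterministic polynomial time. Theorem 11 derives the three classes of LCPs listed in the abstract, and also allows a nonnegative diagonal matrix to be added in the first two. Theorem 14 treats planar mean payoff games, planar parity games, and planar stopping simple stochastic games with two sinks. For these games too, we know of no earlier polynomial bound.

The algorithm does not follow a central path. It keeps a probability distribution for every pair and every triple of variables, supported on points that nearly satisfy the equations among those variables. It reweights the distributions until they nearly agree on all quadrants. We then show that nearly agreeing distributions must be concentrated at the solution. Otherwise the signs of the deviations from the solution would violate an inequality of the cut polytope of a planar graph.

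Several ingredients are known. Local distributions come from the Sherali–Adams hierarchy [14]. The reweighting uses the standard multiplicative weights argument [15], applied to a family of tests as in [16]. The cut polytope of a planar graph was described by Barahona and Mahjoub [17], and its use here parallels Moret's reduction of planar not-all-equal satisfiability to maximum cut [18]. Our contribution is the concentration theorem (Theorem 7), which turns these tools into an exact algorithm over an exponentially fine grid, together with its applications.

Section 2 describes the algorithm, and Sect. 3 proves its correctness and polynomial complexity. Section 4 applies it to LCPs and games. Section 5 contains concluding remarks.

All data are rational and written in binary, and $L$ denotes the input length. The symbol $\|\cdot\|$ stands for the Euclidean or spectral norm, and $e_i$ for the $i$th unit vector. We write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$, componentwise for vectors. We use the polynomial solvability of linear programs. We also use continued fractions, which recover a fraction with denominator at most $U$ from an approximation with error below $1/(2U^2)$ [19].

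## 2 Balancing algorithm

A matrix $M$ is a $P_*(\kappa)$ matrix if

$$x^TMx\ge-4\kappa\sum_{i}\big(x_i(Mx)_i\big)^+,\qquad\forall x\in\mathbb{R}^n. \tag{2}$$

It is an $R_0$ matrix if (1) with $q=0$ has only the zero solution. A matrix is totally nonnegative if all its minors are nonnegative, and totally positive if they are all positive. Products of totally nonnegative matrices are totally nonnegative by the Cauchy–Binet formula.

A square matrix is *sign-nonsingular* if every real matrix with the same sign pattern is nonsingular. Equivalently, its determinant expansion has a nonzero term, and all nonzero terms have the same sign [20]. The *bipartite graph* of a matrix has a node for each row, a node for each column, and an edge for each nonzero entry.

Let $\Theta=(\theta_{ij})\in\{0,\pm1\}^{m\times m}$ and $S_i=\{j\mid\theta_{ij}\ne0\}$. We consider the system

$$F_i(z):=\sum_{j\in S_i}\theta_{ij}f_{ij}(z_j)=0,\qquad i=1,\dots,m. \tag{3}$$

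Each $f_{ij}:\mathbb{R}\to\mathbb{R}$ is continuous and piecewise linear with positive slopes, and is given by the list of its pieces. Constant terms are absorbed into the $f_{ij}$. We call (3) a *planar sign-nonsingular system* if $\Theta$ is sign-nonsingular and its bipartite graph is planar.

Such a system is *reduced* if $|S_i|\in\{2,3\}$ for all $i$ and $\Theta$ is fully indecomposable. The second condition means that after any one row and any one column are deleted, the determinant expansion still has a nonzero term [21]. Lemma 2 will show that it suffices to solve reduced systems.

Let $C\ge2$ be an integer such that all slopes lie in $[1/C,C]$. By Lemma 1 below, (3) has a unique solution $z^*$, and we can compute an integer $U$ bounding the numerators and denominators of its coordinates. Put

$$\eta=\frac1{576m},\qquad\lambda=1+\frac\eta2,\qquad K=6C^2,\qquad\gamma=\frac1{4U^2K^{24m}}, \tag{4}$$

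and let $\Gamma=\gamma\mathbb{Z}\cap[-U-1,U+1]$. For every $S\subseteq\{1,\dots,m\}$ with two or three elements, define

$$X_S=\big\{z\in\Gamma^S\ \big|\ |F_i(z)|\le3C\gamma\ \text{ for all } i \text{ with } S_i\subseteq S\big\}.$$

The algorithm maintains positive weight functions $w_S$ on the sets $X_S$. Let $W_S=\sum_{z\in X_S}w_S(z)$, and let $\mu_S=w_S/W_S$ be the corresponding probability distribution. These objects are stored implicitly, as explained in Theorem 5.

Let $P=\{j,k\}$ be a pair contained in a triple $S$. A *quadrant* of $P$ is an event

$$Q=\{z_j\le\alpha,\ z_k\le\beta\},\qquad\alpha,\beta\in\mathbb{R}.$$

For $\nu\in\{\mu_S,\mu_P\}$ and $l=1,\dots,1/\eta$, take the least $t\in\Gamma$ with $\nu(z_j\le t)\ge l\eta$. These numbers are the *test thresholds* of $z_j$ for $(S,P)$. A *test quadrant* is a quadrant whose two thresholds are test thresholds of the respective variables.

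---

**Algorithm 1** Balancing algorithm for reduced planar sign-nonsingular systems

**Input:** a reduced system (3); the bounds $C$ and $U$; the parameters (4).

Set $w_S\equiv1$ for all pairs and triples $S$.

**while** some triple $S$, pair $P\subset S$ and test quadrant $Q$ satisfy $|\mu_S(Q)-\mu_P(Q)|>\eta$ **do**

**begin (Balancing Step)**

Of $w_S$ and $w_P$, take the one whose distribution gives $Q$ the larger probability, and divide it by $\lambda$ on $Q$. Multiply the other by $\lambda$ on $Q$.

**end**

**begin (Rounding Step)**

For each $j$, choose $i$ with $j\in S_i$ and find the least $t\in\Gamma$ with $\mu_{S_i}(z_j\le t)\ge\frac12$. Output the fraction with denominator at most $U$ that is nearest to $t$.

**end**

---

## 3 Complexity analysis

The first two lemmas justify the assumptions made in Sect. 2.

**Lemma 1** *If $\Theta$ is sign-nonsingular, then (3) has a unique solution $z^*$. It is rational, and one can compute in polynomial time a bound $U=2^{\mathrm{poly}(L)}$ on the absolute values of its numerators and denominators.*

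*Proof* For any $z$ and $z'$ we have $F(z)-F(z')=J(z-z')$, where $J$ has pattern $\Theta$ and its nonzero entries have absolute values in $[1/C,C]$. The terms of $\det J$ do not cancel, so $|\det J|\ge C^{-m}$. Hence $\|J^{-1}\|$ is bounded uniformly in $z$ and $z'$.

It follows that $F$ is injective and has a closed image. The image is open by invariance of domain, so $F$ is onto. The solution satisfies a nonsingular linear system assembled from the given pieces, and Cramer's rule gives $U$. □

**Lemma 2** *A planar sign-nonsingular system can be solved in polynomial time by solving polynomially many reduced systems of polynomial size.*

*Proof* Fix a plane embedding of the bipartite graph. If $|S_i|\ge4$, choose $j,k\in S_i$ whose edges are consecutive around row $i$. Introduce a variable $u$ and the equation

$$\theta_{ij}f_{ij}(z_j)+\theta_{ik}f_{ik}(z_k)-u=0,$$

and replace these two terms of equation $i$ by $u$. The graph remains planar. Eliminating $u$ from any matrix with the new pattern gives a matrix with the old pattern, so the new pattern is sign-nonsingular. After at most $\sum_i|S_i|$ such operations, every equation has at most three variables.

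Next, permute rows and columns into block triangular form with fully indecomposable diagonal blocks. This takes polynomial time by bipartite matching [21]. Each diagonal block is sign-nonsingular and planar. Solve the blocks in order, substituting the values already found. These values are coordinates of the solution of the whole system, so they have polynomial size by Lemma 1.

A block of order one is solved directly. In a larger fully indecomposable block every row has at least two nonzero entries, so the block is reduced. □

From now until Theorem 8, the system is reduced. We say that $\sigma\in\{\pm1\}^m$ *splits* row $i$ if the numbers $\theta_{ij}\sigma_j$, $j\in S_i$, are not all equal.

**Lemma 3** *No sign vector splits all rows. For every $i_0$, some sign vector splits all rows except $i_0$.*

*Proof* If $\sigma$ splits every row, we can choose, row by row, a matrix $J$ with pattern $\Theta$ such that $J\sigma=0$. This contradicts sign-nonsingularity.

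By full indecomposability, each cofactor of a matrix with pattern $\Theta$ is a nonzero polynomial in the magnitudes of its nonzero entries. Hence some $J$ with pattern $\Theta$ has no zero cofactor. The vector $u=J^{-1}e_{i_0}$ then has no zero coordinate, and $(Ju)_i=0$ for $i\ne i_0$. Thus $\operatorname{sign}u$ splits these rows. □

The next lemma is the only place in the analysis where planarity matters. It uses the following theorem of Barahona and Mahjoub [17], in the form given in [22, Sect. 27.3]. Suppose that numbers $d_{jk}=d_{kj}\in[0,1]$, defined for all pairs of nodes of a planar graph $H$, satisfy

$$d_{jk}\le d_{jl}+d_{kl},\qquad d_{jk}+d_{jl}+d_{kl}\le2 \tag{5}$$

for all distinct $j,k,l$. Then there is a random sign vector $\sigma$ with $\Pr(\sigma_j\ne\sigma_k)=d_{jk}$ for every edge $jk$ of $H$.

**Lemma 4** *Let $0\le\delta\le1/6$. For each pair or triple $S$, let $\nu_S$ be a distribution on $\{\pm1\}^S$. Suppose that*

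$$\big|\nu_S(\sigma_j\ne\sigma_k)-\nu_{\{j,k\}}(\sigma_j\ne\sigma_k)\big|\le\delta\qquad\text{whenever }\{j,k\}\subset S.$$

*Then*

$$\sum_{i=1}^m\nu_{S_i}(\sigma\text{ splits row }i)\le m-1+6m\delta.$$

*Proof* Join two variables when they occur in a common equation, and call the resulting graph $H$. It is obtained from the bipartite graph by replacing each row node with an edge or a triangle, so it is planar.

Put $p_{jk}=\nu_{\{j,k\}}(\sigma_j\ne\sigma_k)$. The disagreement probabilities of a single distribution on a triple satisfy (5). Hence $p$ violates (5) by at most $3\delta$. The constant vector $\frac12$ satisfies each inequality in (5) with slack $\frac12$. Therefore

$$d_{jk}=(1-6\delta)p_{jk}+3\delta$$

satisfies (5), and $|d_{jk}-p_{jk}|\le3\delta$. Let $\sigma'$ be a random sign vector realizing $d$ on the edges of $H$.

If $|S_i|=3$, the indicator that $\sigma$ splits row $i$ equals

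$$\frac12\sum_{\{j,k\}\subset S_i}\mathbf 1[\theta_{ij}\sigma_j\ne\theta_{ik}\sigma_k].$$

If $|S_i|=2$, it is a single such indicator. Each of these indicators is either $\mathbf 1[\sigma_j\ne\sigma_k]$ or its complement. Its expectations under $\nu_{S_i}$ and under $\sigma'$ differ by at most $4\delta$. Consequently

$$\nu_{S_i}(\sigma\text{ splits row }i)\le\Pr(\sigma'\text{ splits row }i)+6\delta.$$

By Lemma 3, $\sigma'$ always splits at most $m-1$ rows. Summing over $i$ completes the proof. □

We now bound the number of iterations and their cost.

**Theorem 5** *Algorithm 1 performs*

$$O\big(m^5(\log U+m\log C)\big)$$

*balancing steps and runs in polynomial time.*

*Proof* Let $\hat z\in\Gamma^m$ satisfy $|\hat z_j-z_j^*|\le\gamma$ for all $j$. Then $|F_i(\hat z)|\le3C\gamma$, so the restriction $\hat z_S$ belongs to $X_S$ for every $S$.

A balancing step changes two weights at $\hat z$ by reciprocal factors if $\hat z\in Q$, and changes no weight at $\hat z$ otherwise. Thus, at all times,

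$$\Phi:=\prod_SW_S\ \ge\ \prod_Sw_S(\hat z_S)=1. \tag{6}$$

Let $a$ and $b$ be the larger and smaller probabilities of $Q$ in a balancing step, so that $a-b>\eta$. Put $\rho=\eta/2$. The step multiplies $\Phi$ by

$$\Big(1-\frac{\rho a}{1+\rho}\Big)(1+\rho b)\le\exp\big(-\rho(a-b)+\rho^2\big)\le\exp(-\eta^2/4).$$

Initially $\Phi\le|\Gamma|^{3m^3}$. By (6), there are at most $12m^3\eta^{-2}\ln|\Gamma|$ steps. Since $\ln|\Gamma|=O(\log U+m\log C)$, this is the stated bound.

After $t$ steps, the thresholds used so far divide $\Gamma^S$ into at most $(t+1)^3$ boxes. On each box, $w_S$ is a constant $\lambda^r$ with $|r|\le t$. To evaluate $W_S$ or the probability of a quadrant, subdivide these boxes at the thresholds of the quadrant and at the breakpoints of the $f_{ij}$. This gives polynomially many boxes.

Within each of them, $X_S$ is the set of points of $\gamma\mathbb{Z}^S$ in a rational polytope of dimension at most three. Lattice points in rational polytopes of fixed dimension can be counted in polynomial time [23]. All required probabilities are therefore computable exactly in polynomial time.

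Test thresholds and medians are found by bisection on $\Gamma$. There are $O(m^5)$ test quadrants to examine in each iteration. □

**Lemma 6** *When the loop ends, $|\mu_S(Q)-\mu_P(Q)|\le3\eta$ for every triple $S$, every pair $P\subset S$, and every quadrant $Q$ of $P$.*

*Proof* Lower each threshold of $Q$ to the largest test threshold not exceeding it, or to $-\infty$ if there is none. The resulting event $Q'$ is a test quadrant or is empty.

By the definition of the test thresholds, lowering one threshold removes probability at most $\eta$ under either distribution. Hence both $\mu_S(Q)-\mu_S(Q')$ and $\mu_P(Q)-\mu_P(Q')$ lie in $[0,2\eta]$. Since $|\mu_S(Q')-\mu_P(Q')|\le\eta$, the claim follows. □

Lemma 6 applies in particular to quadrants with a corner close to $z^*$, although the algorithm does not know where they are. The following theorem exploits this.

**Theorem 7** *When the loop ends, for every row $i_0$,*

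$$\mu_{S_{i_0}}\Big(|z_j-z_j^*|\le\frac1{4U^2}\ \text{ for all }j\in S_{i_0}\Big)\ge\frac34.$$

*Proof* We first choose a scale that separates small deviations from large ones. The $24m$ intervals

$$(\gamma K^l,\ \gamma K^{l+1}],\qquad l=0,\dots,24m-1,$$

are disjoint, and there are at most $3m$ pairs $(i,j)$ with $j\in S_i$. Hence one of the intervals, say $(\tau,K\tau]$, satisfies

$$\sum_{i=1}^m\mu_{S_i}(\mathcal B_i)\le\frac18,\qquad\text{where }\ \mathcal B_i=\big\{\tau<|z_j-z_j^*|\le K\tau\ \text{ for some }j\in S_i\big\}. \tag{7}$$

By (4), $\gamma\le\tau\le1/(4U^2)$.

Let $h$ be a sign vector that splits all rows except $i_0$, as provided by Lemma 3. Define

$$\sigma_j(t)=\begin{cases}\operatorname{sign}(t-z_j^*),&|t-z_j^*|>\tau,\\ h_j,&|t-z_j^*|\le\tau.\end{cases}$$

Let $\nu_S$ be the distribution of $(\sigma_j(z_j))_{j\in S}$ when $z$ has distribution $\mu_S$.

Each $\sigma_j$ is nondecreasing, so $\{t\in\Gamma\mid\sigma_j(t)=-1\}$ is an initial segment of $\Gamma$. We have

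$$\nu_S(\sigma_j\ne\sigma_k)=\nu_S(\sigma_j=-1)+\nu_S(\sigma_k=-1)-2\nu_S(\sigma_j=\sigma_k=-1),$$

and each event on the right corresponds to a quadrant of $\{j,k\}$. By Lemma 6, Lemma 4 applies with $\delta=12\eta$. Since $72m\eta=\frac18$, it gives

$$\sum_{i=1}^m\nu_{S_i}(\sigma\text{ splits row }i)\le m-1+\frac18. \tag{8}$$

We next bound the same sum from below. Let $z\in X_{S_i}\setminus\mathcal B_i$ and put $\Delta_j=z_j-z_j^*$. For some $c_j\in[1/C,C]$,

$$\Big|\sum_{j\in S_i}\theta_{ij}c_j\Delta_j\Big|=|F_i(z)|\le3C\tau. \tag{9}$$

Suppose that $|\Delta_j|>\tau$ for some $j\in S_i$. Then $|\Delta_j|>K\tau$, and the corresponding term in (9) has absolute value greater than $6C\tau$. There are at most two other terms, and those with $|\Delta_k|\le\tau$ contribute at most $2C\tau$ in total. So (9) forces a term of the opposite sign with $|\Delta_k|>\tau$. Thus $\sigma$ splits row $i$.

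If instead $|\Delta_j|\le\tau$ for all $j\in S_i$, then $\sigma$ agrees with $h$ on $S_i$. It therefore splits row $i$ unless $i=i_0$.

Let $\pi$ be the $\mu_{S_{i_0}}$-probability that $|\Delta_j|\le\tau$ for all $j\in S_{i_0}$. The two cases above and (7) give

$$\sum_{i=1}^m\nu_{S_i}(\sigma\text{ splits row }i)\ge m-\frac18-\pi.$$

Comparison with (8) yields $\pi\ge\frac34$. □

**Theorem 8** *The exact solution of a planar sign-nonsingular system (3) can be computed in deterministic time polynomial in its input length.*

*Proof* By Lemma 2 we may assume that the system is reduced. Algorithm 1 runs in polynomial time by Theorem 5. By Theorem 7, each median in the rounding step is within $1/(4U^2)$ of $z_j^*$. Distinct fractions with denominators at most $U$ differ by at least $1/U^2$, so the output is $z^*$. □

## 4 Applications

### 4.1 Linear complementarity problems

We consider three classes of matrices. In the first two, $D$ is a nonnegative diagonal matrix and the decomposition is part of the input.

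**(a)** $M=D+A$, where $A$ is totally nonnegative.

**(b)** $M=D+\begin{pmatrix}0&A\\-B&0\end{pmatrix}$, where $A$ and $B$ are totally nonnegative, possibly rectangular.

**(c)** $M$ has a nonnegative diagonal, and $I+M$ is sign-nonsingular with a planar bipartite graph.

In each class,

$$\det(M+E)\ge\det E\qquad\text{for every positive diagonal matrix }E. \tag{10}$$

In class (c), all nonzero terms of the determinant are positive. In classes (a) and (b), $\det(M+E)=\det(D+E)\det(I+T)$, where $T$ is a product of totally nonnegative matrices; in class (b) this follows by taking a Schur complement. Finally, $\det(I+T)\ge1$, since it is the sum of the principal minors of $T$, including the empty one.

Matrices in classes (a) and (b) may be dense. Planarity comes from factoring them. Call a matrix *elementary* if it is positive diagonal or equals $I+c\,e_ie_{i\pm1}^T$ with $c>0$. Every totally positive matrix of order $n$ is a product of $O(n^2)$ elementary matrices. Neville elimination computes the factors in polynomial time, their parameters being quotients of products of minors [24]. The next lemma is an effective form of Whitney's density theorem; see [25].

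**Lemma 9** *Given a square totally nonnegative matrix $A$ and a rational $\zeta\in(0,1)$, one can compute in polynomial time a product $\tilde A$ of elementary matrices with $\|\tilde A-A\|\le\zeta$.*

*Proof* For $0<\rho<1$, the matrix $G=G(\rho)=(\rho^{(i-j)^2})$ is a positively scaled Vandermonde matrix with increasing positive nodes. Hence it is totally positive. Set

$$A_0=A,\qquad A_{k+1}=GA_kG+\rho\,e_1e_1^T,\qquad\tilde A=GA_nG.$$

If $A_k$ is totally nonnegative of rank $r$, then all minors of $GA_kG$ of order at most $r$ are positive by the Cauchy–Binet formula. Adding $\rho\,e_1e_1^T$ preserves total nonnegativity and makes the leading minor of order $\min\{r+1,n\}$ positive. Thus $A_n$ is nonsingular and $\tilde A$ is totally positive.

For $\rho\le1/(4n^2)$ we have $\|G-I\|\le n\rho$ and $\|\tilde A-A\|=O(n^2\rho(1+\|A\|))$. The entries of $\tilde A$ are polynomials in $\rho$ of degree $O(n^3)$ with coefficients of polynomial size. Choose $\rho$ small enough and factor $\tilde A$. □

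For $0<\varepsilon<1$, let $\psi_\varepsilon(t)=\varepsilon t^+-t^-/\varepsilon$. We regularize (1) by the equation

$$Mx+q+\psi_\varepsilon(x)=0, \tag{11}$$

where $\psi_\varepsilon$ acts componentwise.

**Lemma 10** *If $M$ belongs to class (a), (b) or (c), then (11) has a unique solution $x(\varepsilon)$. For rational $\varepsilon$, it can be computed in time polynomial in $L$ and the size of $\varepsilon$.*

*Proof* The secant matrices of (11) have the form $M+E$, where $E$ is diagonal with entries in $[\varepsilon,1/\varepsilon]$. By (10), their inverses have norm at most a computable number $R$ of polynomial size. The proof of Lemma 1 therefore gives existence, uniqueness and a polynomial bound on the size of $x(\varepsilon)$.

In class (c), equation (11) is itself a planar sign-nonsingular system, and Theorem 8 applies.

Consider classes (a) and (b). In class (b), first make $A$ and $B$ square of the same order by padding $M$ and $q$ with zeros. This only adds independent equations $\psi_\varepsilon(x_i)=0$. Replace $A$, and $B$ if present, by the approximations of Lemma 9. Call the resulting matrix $\tilde M$ and the resulting solution $\tilde x$.

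We may take $R$ large enough to cover $\tilde M$ as well, for all $\zeta<1$. Then $\|\tilde x\|\le R\|q\|$ and

$$\|\tilde x-x(\varepsilon)\|\le R\,\|(\tilde M-M)\tilde x\|\le R^2\|q\|\zeta.$$

For a suitable $\zeta$ of polynomial size, continued fractions recover $x(\varepsilon)$ from $\tilde x$. It remains to compute $\tilde x$.

Introduce a vector of variables for the result of each elementary factor. The equation for $\tilde x$ becomes

$$g_l(v^l)-T_lv^{l-1}=0\quad(l=1,\dots,N),\qquad g_0(v^0)+v^N=0. \tag{12}$$

Here each $T_l$ is elementary, and each $g_l$ acts coordinatewise by strictly increasing piecewise linear functions. In detail:

- In class (a), $v^0=x$, the $T_l$ are the factors of $\tilde A$, and $g_0(x)=Dx+q+\psi_\varepsilon(x)$. All other $g_l$ are the identity.
- In class (b), write $x=(x',x'')$ and partition $D$ and $q$ accordingly. We take $v^0=x'$, and apply first the factors of $\tilde B$ and then those of $\tilde A$. At the last factor of $\tilde B$, we take $v^l=x''$ and $g_l(x'')=D''x''+q''+\psi_\varepsilon(x'')$. We put $g_0(x')=D'x'+q'+\psi_\varepsilon(x')$. All other $g_l$ are the identity.

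System (12) is sign-nonsingular. Indeed, let $(u^0,\dots,u^N)$ be a null vector of any matrix with its pattern. Successive substitution gives $(I+T)u^0=0$, where $T$ is a product of nonnegative bidiagonal matrices. Such a product is totally nonnegative, so $\det(I+T)\ge1$. Hence $u^0=0$, and then all $u^l=0$.

To see planarity, use one concentric circle for each coordinate $i$. Let $(l,i)$ denote the $i$th equation containing $g_l$. On circle $i$ place, in cyclic order,

$$v_i^0,\ (1,i),\ v_i^1,\ \dots,\ (N,i),\ v_i^N,\ (0,i),$$

with corresponding nodes of different circles on a common ray. For each $l\ge1$ there is at most one further edge. It joins $(l,i)$ to $v_{i\pm1}^{l-1}$ and lies in its own sector between two adjacent circles. Thus no edges cross, and Theorem 8 solves (12). □

**Theorem 11** *Let $M$ belong to class (a), (b) or (c). Suppose that $M$ is an $R_0$ matrix, or a $P_*(\kappa)$ matrix for some $\kappa$, which need not be known. Then, for every $q$, one can find a solution of (1) or determine that none exists in deterministic time polynomial in $L$. The polynomial does not depend on $\kappa$.*

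*Proof* We first show that the sign pattern of $x(\varepsilon)$ stabilizes early. For an index set $I_+$, let $E(\varepsilon)$ be diagonal, with entries $\varepsilon$ on $I_+$ and $1/\varepsilon$ elsewhere. By Cramer's rule and (10), each coordinate of $-(M+E(\varepsilon))^{-1}q$ is a quotient of integer polynomials in $\varepsilon$, with denominator positive for $\varepsilon>0$. The coefficients are bounded by a computable integer $\Omega=2^{\mathrm{poly}(L)}$ that is independent of $I_+$.

A nonzero integer polynomial with this coefficient bound has no root in $(0,\varepsilon_0]$, where $\varepsilon_0=1/(2\Omega)$. Compute $x(\varepsilon_0)$ by Lemma 10 and put $I_+=\{i\mid x_i(\varepsilon_0)\ge0\}$. The same linear formula then solves (11) for all $0<\varepsilon\le\varepsilon_0$, with the same signs.

Let $s=Mx+q$, where $x=x(\varepsilon)$. By (11), there is a vector $y=y(\varepsilon)$, with the same signs as $x$, such that

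$$x=y^+-\varepsilon y^-,\qquad s=y^--\varepsilon y^+.$$

We claim that $y(\varepsilon)$ stays bounded as $\varepsilon\to0$ if (1) is solvable.

Suppose that $M$ is an $R_0$ matrix and $y(\varepsilon)$ is unbounded. Along a sequence with $\|y\|\to\infty$, a limit point $u$ of $y/\|y\|$ satisfies $u\ne0$ and $u^-=Mu^+$. This is impossible.

Suppose that $M$ is a $P_*(\kappa)$ matrix. Let $(x^*,s^*)$ solve (1), and put $b=x^*+s^*$. Then

$$(x_i-x_i^*)(s_i-s_i^*)=x_is_i-x_is_i^*-x_i^*s_i\le\varepsilon\big(b_i|y_i|-y_i^2\big)\le\frac{\varepsilon b_i^2}4.$$

Applying (2) to $x-x^*$ gives $\|y\|^2\le\|b\|\|y\|+\kappa\|b\|^2$. This proves the claim.

If (1) is solvable, a limit point of $y(\varepsilon)$ now gives a solution of the linear system

$$s=Mx+q,\qquad x,s\ge0,\qquad s_i=0\ \ (i\in I_+),\qquad x_i=0\ \ (i\notin I_+).$$

Conversely, every solution of this system solves (1). One linear program completes the algorithm. □

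A nonnegative matrix with positive diagonal is an $R_0$ matrix. So Theorem 11 covers every totally nonnegative matrix with positive diagonal, and in particular every totally positive matrix. The next proposition shows that the theorem is not a consequence of bounds in terms of the handicap, even after scaling.

**Proposition 12** *If $A$ and $B$ are totally positive, then $M=\left(\begin{smallmatrix}0&A\\-B&0\end{smallmatrix}\right)$ is sufficient. Take $A=G(\frac12)$ and $B=G(\frac14)$, both of order $k$. If $EME'$ is a $P_*(\kappa)$ matrix for positive diagonal matrices $E$ and $E'$, then*

$$1+4\kappa\ge2^{(k-1)^2/2}.$$

*Proof* Recall that $M$ is column sufficient if $x_i(Mx)_i\le0$ for all $i$ implies that all these products vanish. It is sufficient if both $M$ and $M^T$ are column sufficient.

Let $x=(u,w)$ have all products nonpositive. If $u=0$ or $w=0$, they all vanish. Otherwise, replace $A$ by $A-\rho uw^T$ and $B$ by $B+\rho wu^T$, with $\rho>0$ small enough to preserve total positivity. The products are now negative on the support of $x$. The principal submatrix on this support belongs to class (b), yet becomes singular after a suitable positive diagonal matrix is added. This contradicts (10). After its blocks are exchanged, $M^T$ has the same form as $M$, so $M$ is sufficient.

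For the second assertion, note that a $P_*(\kappa)$ matrix $\left(\begin{smallmatrix}0&a\\-b&0\end{smallmatrix}\right)$ with $a,b>0$ satisfies $\max\{a/b,b/a\}\le1+4\kappa$. Apply this to the principal submatrices of $EME'$ with one index from each block. The ratios have the form

$$r_{ij}=\alpha_i\beta_j\,2^{(i-j)^2},\qquad\alpha_i,\beta_j>0.$$

Therefore

$$(1+4\kappa)^4\ge\frac{r_{1k}r_{k1}}{r_{11}r_{kk}}=2^{2(k-1)^2}.\qquad\square$$

### 4.2 Games on planar graphs

We first solve a nonlinear Laplace equation. Its sign-nonsingularity rests on Temperley's correspondence between spanning trees and perfect matchings [26]; we include the argument.

**Lemma 13** *Let $(\mathcal V,\mathcal E)$ be a planar digraph in which a vertex $r$ is reachable from every vertex. For each arc $e$, let $f_e$ be continuous and piecewise linear with positive slopes. Then the system*

$$y_r=0,\qquad\sum_{e=(v,w)\in\mathcal E}f_e(y_w-y_v)=0\quad(v\ne r) \tag{13}$$

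*has a unique solution, which can be computed in polynomial time.*

*Proof* Loops contribute constants, which we absorb into other arcs. Fix a plane embedding and a face $\phi_0$ incident with $r$. Use the variables $t_e=y_w-y_v$.

Keep the equations of the vertices $v\ne r$. For each face other than $\phi_0$, add the equation that the signed sum of the $t_e$ around its boundary is zero; bridges cancel in this sum. The face equations hold exactly when $t$ is a vector of potential differences. By Euler's formula the system is square. Its bipartite graph is a subgraph of the superposition of the graph and its dual, so it is planar.

A nonzero term of the determinant assigns distinct arcs to the equations: an outgoing arc to each vertex $v\ne r$, and a boundary arc to each face other than $\phi_0$. Let $\mathcal T$ be the set of arcs assigned to vertices.

Suppose that $\mathcal T$ contains a cycle. The cycle avoids $r$. On its side that contains neither $r$ nor $\phi_0$, Euler's formula shows that the interior vertices and faces together outnumber the interior arcs by one. They must all be assigned interior arcs, which is impossible.

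Hence $\mathcal T$ is a spanning tree. The remaining arcs form a spanning tree of the dual graph, and each face must be assigned the arc leading toward $\phi_0$ in that tree. So $\mathcal T$ determines the term.

Now give the vertex equations arbitrary coefficients $c_e>0$, and keep the coefficients $\pm1$ in the face equations. The resulting matrix is nonsingular. Indeed, a null vector gives a potential that is a weighted average of its successors at every vertex except $r$. By reachability, both its maximum and its minimum are attained at $r$, so it is constant.

The determinant therefore has a constant nonzero sign for $c>0$. Each of its terms is $\pm\prod_{e\in\mathcal T}c_e$ for a different $\mathcal T$. Setting $c_e=1$ on $\mathcal T$ and letting the other $c_e$ tend to zero shows that every term has this sign. The pattern is thus sign-nonsingular, and Theorem 8 applies. □

In the following games, players Max and Min move a token along the arcs of a digraph.

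- In a *mean payoff game* [27], the arcs have integer weights and the payoff is the long-run average weight.
- In a *parity game*, the vertices have priorities. The parity of the largest priority seen infinitely often decides the winner.
- A *simple stochastic game* [28] also has random vertices with rational transition probabilities, and two sinks $s_0$ and $s_1$. The payoff is the probability of reaching $s_1$. The game is *stopping* if a sink is reached with probability one under all strategies.

In the first two games, every vertex has an outgoing arc. All three games have optimal positional strategies.

**Theorem 14** *If the underlying graph is planar, the following can be computed in deterministic polynomial time:*

1. *the values of a mean payoff game with weights written in binary;*
2. *the winning regions of a parity game with any number of priorities;*
3. *the values of a stopping simple stochastic game with two sinks.*

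*Proof* Let $n=|\mathcal V|$. For $0<\varepsilon<1$, put

$$\varphi_v(t)=\begin{cases}\max\{t,\varepsilon t\},&v\text{ belongs to Max},\\ \min\{t,\varepsilon t\},&v\text{ belongs to Min}.\end{cases}$$

*Part 1.* The values are fractions with denominators at most $n$. By shifting the weights and bisecting, it suffices to decide which vertices have nonnegative value. Replace each weight $\omega_e$ by $2n\omega_e+1$. This preserves the winners and makes the mean of every simple cycle at least $1$ or at most $-1$. Let $W$ bound the absolute values of the new weights, which we again call $\omega_e$. Put

$$Z=2n(W+1),\qquad\varepsilon=\frac1{2|\mathcal E|Z}.$$

Take a strongly connected component with no leaving arc, and a root $r$ in it. Solve (13) on this component with $f_e(t)=\varphi_v(t+\omega_e)$ for $e=(v,w)$. Define

$$\rho_e=\omega_e+y_w-y_v,\qquad R_v=\sum_{e=(v,w)}\varphi_v(\rho_e).$$

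Then $R_v=0$ for $v\ne r$. We may assume that $R_r\ge0$. The other case follows by negating the weights and potentials and exchanging the players.

Sort the potentials in decreasing order. Let $Y$ be the set of vertices preceding the first gap larger than $W+1$, or the whole component if there is no such gap. Every arc with tail in $Y$ has $\rho_e\le Z$, and every arc leaving $Y$ has $\rho_e<-1$.

At a Max vertex of $Y$, the inequality $R_v\ge0$ gives an outgoing arc with $\rho_e\ge0$. At a Min vertex of $Y$, each positive term of $R_v$ is at most $\varepsilon Z$. So every outgoing arc has

$$\rho_e\ge-|\mathcal E|\varepsilon Z=-\tfrac12.$$

Thus Max can keep the play in $Y$, on arcs with $\rho_e\ge-\frac12$. Potentials cancel around cycles, so every simple cycle formed by these arcs has mean at least $-\frac12$, and hence at least $1$. Max therefore wins on the nonempty set $Y$.

Remove all vertices from which Max can force the play into $Y$. The remaining game is planar and has the same winners as before. At most $n$ repetitions classify all vertices.

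*Part 2.* Renumber the priorities, preserving order and parity, so that they are at most $2n$. Give each arc leaving a vertex of priority $p$ the weight $(-n)^p$. This is the standard reduction to a mean payoff game [29], and it does not change the graph.

*Part 3.* Delete the arcs leaving the sinks. Choose a connected planar undirected graph on $\mathcal V$ that contains the underlying graph of the game. For each of its edges, add two opposite auxiliary arcs with $f_e(t)=\varepsilon^2t$. On game arcs, use $f_e=\varphi_v$ at the players' vertices and $f_e(t)=p_et$ at random vertices, where $p_e>0$ is the transition probability. Add the constant $1$ to the equation of $s_1$, and solve (13) with root $s_0$.

If $y$ attains its maximum or minimum at a vertex that is not a sink, it attains the same value at all neighbors of that vertex. So both extremes are attained at sinks. The equation of $s_1$ shows that $s_1$ is not a minimum. Hence $0\le y_v\le y_{s_1}$ for all $v$, and $y_{s_1}>0$. The equations at the other vertices are positively homogeneous, so they remain valid when we divide $y$ by $y_{s_1}$.

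Let $a$ be the total number of arcs, including the auxiliary ones. At each vertex other than a sink, the terms of the game arcs now sum to at most $a\varepsilon^2$ in absolute value. At a Max vertex, let $u$ be the largest difference $y_w-y_v$ over its game arcs. If $u>0$, then $u\le a\varepsilon+a\varepsilon^2$. If $u<0$, then $\varepsilon|u|\le a\varepsilon^2$. Min vertices are symmetric. Thus $y$ satisfies the optimality equations of the game with error at most $2a\varepsilon$, and has the correct values at the sinks.

Let $p$ be the least positive transition probability, with $p=1$ if there are no random vertices. Since the game is stopping, its expected duration under any pair of positional strategies is at most $np^{-n}$. Let one player choose greedily with respect to $y$ while the other plays optimally, and then exchange their roles. Summing the errors along the play shows that $y$ differs from the value vector by at most $2a\varepsilon np^{-n}$ in every coordinate.

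The values solve a rational linear system of polynomial size. For a suitable $\varepsilon$ of polynomial size, continued fractions recover them from $y$. □

## 5 Concluding remarks

We have shown that separable piecewise linear systems with a planar sign-nonsingular pattern are solvable in polynomial time. For $P_*(\kappa)$ LCPs in classes (a)–(c), this removes $\kappa$ from the complexity bound. In class (b) it does so even though no diagonal scaling need bring the handicap down to polynomial size.

The polynomial has a high degree, and we make no claim of practical efficiency. The complexity of general sufficient LCPs is not settled here. Theorem 14 does not cover discounted games or non-stopping stochastic games: discounting, like the usual reduction to stopping games, joins every vertex to a common sink and can destroy planarity.

The analysis of Algorithm 1 uses planarity only in Lemma 4. Any other class of patterns satisfying such an inequality would give a corresponding algorithm. A natural next question is whether the structure theorem for sign-nonsingular patterns [30] allows planarity to be removed from Theorem 8.

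## References

1. Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Springer, Berlin (1991)
2. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
3. Gärtner, B., Rüst, L.: Simple stochastic games and P-matrix generalized linear complementarity problems. In: Fundamentals of Computation Theory, pp. 209–220. Springer, Berlin (2005)
4. Jurdziński, M., Savani, R.: A simple P-matrix linear complementarity problem for discounted games. In: Logic and Theory of Algorithms, pp. 283–293. Springer, Berlin (2008)
5. Väliaho, H.: $P_*$-matrices are just sufficient. Linear Algebra Appl. **239**, 103–108 (1996)
6. Zhou, Y., Zhang, M., Huang, Z.: On complexity of a new Mehrotra-type interior point algorithm for $P_*(\kappa)$ linear complementarity problems. J. Inequal. Appl. (2019)
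7. de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix. Math. Program. **129**, 383–402 (2011)
8. E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems. arXiv:2605.10701 (2026)
9. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
10. Pang, J.S., Chandrasekaran, R.: Linear complementarity problems solvable by a polynomially bounded pivoting algorithm. Math. Program. Stud. **25**, 13–27 (1985)
11. Gärtner, B., Sprecher, M.: A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem. Oper. Res. Lett. **40**, 484–486 (2012)
12. Kakimura, N.: Sign-solvable linear complementarity problems. Linear Algebra Appl. **429**, 606–616 (2008)
13. Choudhury, P.N.: Characterizing total positivity: single vector tests via linear complementarity, sign non-reversal and variation diminution. Bull. Lond. Math. Soc. **54**, 791–811 (2022)
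14. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
15. Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory Comput. **8**, 121–164 (2012)
16. Trevisan, L., Tulsiani, M., Vadhan, S.: Regularity, boosting, and efficiently simulating every high-entropy distribution. In: IEEE Conference on Computational Complexity, pp. 126–136 (2009)
17. Barahona, F., Mahjoub, A.R.: On the cut polytope. Math. Program. **36**, 157–173 (1986)
18. Moret, B.M.E.: Planar NAE3SAT is in P. SIGACT News **19**(2), 51–54 (1988)
19. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
20. Brualdi, R.A., Shader, B.L.: Matrices of Sign-Solvable Linear Systems. Cambridge University Press, Cambridge (1995)
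21. Brualdi, R.A., Ryser, H.J.: Combinatorial Matrix Theory. Cambridge University Press, Cambridge (1991)
22. Deza, M.M., Laurent, M.: Geometry of Cuts and Metrics. Springer, Berlin (1997)
23. Barvinok, A.I.: A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. Math. Oper. Res. **19**, 769–779 (1994)
24. Gasca, M., Peña, J.M.: Total positivity and Neville elimination. Linear Algebra Appl. **165**, 25–44 (1992)
25. Pinkus, A.: Totally Positive Matrices. Cambridge University Press, Cambridge (2010)
26. Kenyon, R.W., Propp, J.G., Wilson, D.B.: Trees and matchings. Electron. J. Comb. **7**, R25 (2000)
27. Zwick, U., Paterson, M.: The complexity of mean payoff games on graphs. Theor. Comput. Sci. **158**, 343–359 (1996)
28. Condon, A.: The complexity of stochastic games. Inf. Comput. **96**, 203–224 (1992)
29. Jurdziński, M.: Deciding the winner in parity games is in UP ∩ co-UP. Inf. Process. Lett. **68**, 119–124 (1998)
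30. Robertson, N., Seymour, P.D., Thomas, R.: Permanents, Pfaffian orientations, and even directed circuits. Ann. Math. **150**, 929–975 (1999)
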